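\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\kw}{\mathsf{w}}
\newcommand{\kv}{\mathsf{v}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[On the score of a fractional differential equation]{On the score of a fractional differential equation: a short proof}
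\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60H35; Secondary 60H07, 60G22, 65C30, 62M09}
\keywords{Fractional Brownian motion, Euler scheme, Malliavin weights, score function}

\begin{abstract}
We give a short proof of the theorem of Chronopoulou and Tindel on the representation and approximation of the score of an elliptic equation driven by a fractional Brownian motion with Hurst parameter $H>1/2$. The argument rests on one deterministic estimate for the Euler scheme, viewed as a smooth function of the driving path and of the parameter. We also correct the rule relating the number of simulations to the number of time steps.
\end{abstract}

\maketitle

\section{Introduction}

We begin with the problem, the result and its relation to earlier work. The questions which the result does not answer are collected afterwards.

\subsection{Motivation and main result}

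Let $B$ be a $d$-dimensional fractional Brownian motion (fBm) with Hurst parameter $H\in(1/2,1)$. Consider the $\R^m$-valued Young equation
\begin{equation}\label{eq:sde}
Y_t=a+\int_0^t\mu(Y_s;\theta)\,ds+\int_0^t\sigma(Y_s;\theta)\,dB_s,\qquad t\in[0,T],
\end{equation}
where $\theta$ belongs to an open set $\Theta\subset\R^q$. Given observations $y_1,\dots,y_n$ at times $0<t_1<\dots<t_n\le T$, Chronopoulou and Tindel \cite{CT} proposed to estimate $\theta$ by maximizing
\[
\ell_n(\theta)=\sum_{i=1}^n\ln f(t_i,y_i;\theta),
\]
where $f(t,\cdot\,;\theta)$ is the density of $Y_t$. The survey \cite{ABP} places this method among other approaches. Since $f$ is unknown, the score $\nabla_l\ell_n=\partial\ell_n/\partial\theta_l$ has to be simulated.

The simulation uses the classical Malliavin weights. For a random vector $F$ with Malliavin matrix $A$, they are defined by $H_\emptyset(F)=1$ and
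\begin{equation}\label{eq:weights}
H_{(j_1,\dots,j_\nu)}(F)=\sum_{j=1}^m\delta\Bigl(H_{(j_1,\dots,j_{\nu-1})}(F)\,(A^{-1})^{j_\nu j}\,DF^j\Bigr),
\end{equation}
where $D$ is the Malliavin derivative and $\delta$ the Skorohod integral. Write $F>y$ when $F^j>y^j$ for all $j$. For $F$ depending on $\theta$, introduce the kernels
\begin{equation}\label{eq:kernels}
\begin{aligned}
\kw(F,y)&=\1_{(F>y)}\,H_{(1,\dots,m)}(F),\\
\kv(F,y)&=\1_{(F>y)}\,\nabla_l\Bigl[\,\prod_{j=1}^m(F^j-y^j)\;H_{(1,\dots,m,1,\dots,m)}(F)\Bigr].
\end{aligned}
\end{equation}
Set $W_i=\E[\kw(Y_{t_i},y_i)]$ and $V_i=\E[\kv(Y_{t_i},y_i)]$. Their approximations $\hat W_i$ and $\hat V_i$ are obtained by replacing $Y_{t_i}$ with its Euler scheme of step $T/M$, and the expectation with an average over $N$ independent copies of $B$. The last Euler step is shortened if $t_i$ is not on the grid.

\begin{theorem}\label{thm:main}
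Let the coefficients be smooth and elliptic in the sense of Hypothesis~\ref{hyp}. Fix the observations, $\theta\in\Theta$, $l\le q$ and $\gamma\in(1/2,H)$.

\smallskip\noindent
\emph{(i)} We have $W_i=f(t_i,y_i;\theta)>0$ and $\nabla_l\ell_n(\theta)=\sum_{i=1}^nV_i/W_i$.

\smallskip\noindent
\emph{(ii)} The weights of $Y_{t_i}$ can be computed without Skorohod integrals, from solutions of linear Young equations. The weights of the Euler scheme are given by an explicit finite recursion. They converge to those of $Y_{t_i}$ at rate $M^{1-2\gamma}$, almost surely and in every $L^p$.

\smallskip\noindent
\emph{(iii)} Put $\Delta=M^{1-2\gamma}+N^{-1/2}$. For every $p\ge1$ there is a constant $C$, independent of $M$ and $N$, such that $\|\hat W_i-W_i\|_{L^p}+\|\hat V_i-V_i\|_{L^p}\le C\Delta$ and
\begin{equation}\label{eq:score}
\Bigl\|\sum_{i=1}^n\frac{\hat V_i}{\max(\hat W_i,\Delta)}-\nabla_l\ell_n(\theta)\Bigr\|_{L^p}\le C\Delta .
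\end{equation}
The estimator in \eqref{eq:score} equals $\sum_i\hat V_i/\hat W_i$ outside an event of probability at most $C\Delta^p$. The choice $N\asymp M^{4\gamma-2}$ gives the rate $M^{-(2\gamma-1)}$. It is optimal: no $N$ of smaller order gives this rate for $\hat W_i$ in mean square.
\end{theorem}

This is \cite[Theorem 1.1]{CT}, which is made precise in Theorems 3.17 and 4.5 and Propositions 4.7 and 4.8 of that paper. For $m=1$, expanding the derivative in \eqref{eq:kernels} gives the formula for $V_i$ printed there. For $m\ge2$ it gives the meaning of that formula according to the chain rule.

\begin{remark}\label{rmk:amend}
The printed statement has to be amended in three places.
\begin{enumerate}
\item The rate $n^{-(2\gamma-1)}$ in \cite[Theorem 1.1]{CT} stands for $M^{-(2\gamma-1)}$, as in Proposition 4.8 there.
\item The rule $N\asymp M^{Tm(d+1)/(2\gamma-1)-3}$ of \cite[Proposition 4.7]{CT} is not correct in general. Remark~\ref{rmk:rule} says exactly when it produces the announced rate.
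\item $\hat W_i$ vanishes with positive probability, so $\hat V_i/\hat W_i$ has no mean square error. By (iii), the plain quotient converges at the announced rate in probability, and the truncated one does so in every $L^p$.
\end{enumerate}
We also treat two points left aside in \cite{CT}: the discontinuity of the indicator in \eqref{eq:kernels}, and the positivity of the denominators in the error estimate.
\end{remark}

The proof in \cite{CT} starts from the Malliavin smoothness and non-degeneracy of $Y_t$, due to Hu and Nualart \cite{HN} and to Nualart and Saussereau \cite{NS}. It then writes and discretizes separate equations for the Malliavin derivatives, the inverse Malliavin matrix and their derivatives in $\theta$. Later work provides tools for this route. Uniform bounds on the Malliavin derivatives of Euler schemes were proved by Hu, Liu and Nualart \cite{HLN} with fractional calculus, and for $1/3<H<1/2$ by Le\'on, Liu and Tindel \cite{LLT} with tree expansions. Positivity of the density was proved by Baudoin, E.~Nualart, Ouyang and Tindel \cite{BNOT}.

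None of these results is used here. We regard the driving path and $\theta$ as additional space variables, which the Euler steps do not move. A single induction on the number of steps then controls the derivatives of every order (Lemma~\ref{lem:local}). The functionals which converge, with all their derivatives, at the Euler rate form an algebra. The weights belong to it, because the Skorohod integrals in \eqref{eq:weights} are given by a pathwise differential operator. This removes the estimates on the variational equations, the equation for the inverse matrix and Meyer's inequalities.

Several ideas are borrowed. The induction is that of Davie \cite{Da}, applied to maps as in the work of Bailleul \cite{Ba}; see also \cite{BL}. The operators $\Gamma$ and $L$ come from Stroock's form of the Malliavin calculus \cite{St}. Differentiation along an independent copy of $B$ was used by Inahama \cite{In}. Lemma~\ref{lem:fourier} is a simple variant of the lower bound on $\cH$-norms of Baudoin and Hairer \cite{BH}. Positivity is obtained by the submersion argument of Ben Arous and L\'eandre \cite{BAL}. The indicator is handled in the manner of Avikainen \cite{Av}, and the balance between $M$ and $N$ is that of Duffie and Glynn \cite{DG}.

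Section~\ref{sec:prelim} fixes the notation and states the classical facts we use. Parts (i) and (ii) of Theorem~\ref{thm:main} are proved in Section~\ref{sec:rep}, and part (iii) in Section~\ref{sec:disc}.

\subsection{What remains open}

As in \cite{CT}, the theorem concerns the computation of the score for fixed data. It says nothing about the consistency of the resulting estimator as $n\to\infty$, which would require control of our constants in large time. We also do not claim that $M^{1-2\gamma}$ is the exact order of the bias. The choice of $N$ is optimal relative to that rate.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Equations driven by H\"older paths}

The following assumption is implied by \cite[Hypothesis 3.1]{CT}, where two derivatives in $\theta$ are required.

\begin{hypothesis}\label{hyp}
The functions $\mu$, $\sigma$ and their first derivatives in $\theta$ are smooth in the space variable $z$. Together with all their $z$-derivatives, they are continuous and bounded on $\R^m\times\Theta$. There is $\varepsilon>0$ such that $|\sigma(z;\theta)^*\lambda|^2\ge\varepsilon|\lambda|^2$ for all $z,\lambda\in\R^m$ and $\theta\in\Theta$.
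\end{hypothesis}

Fix $t\in(0,T]$ and $\beta\in(1/2,H)$. Let $\cX$ be the closure of the smooth paths $x:[0,t]\to\R^d$ with $x_0=0$ for the norm $\|x\|=\sup_{u<v}|x_v-x_u|/(v-u)^\beta$. It is a separable Banach space, and $B$ is a centered Gaussian element of it. Set
\[
\phi_{uv}(z)=\phi_{uv}(z,x,\theta)=\mu(z;\theta)(v-u)+\sigma(z;\theta)(x_v-x_u).
\]
For $x\in\cX$, equation \eqref{eq:sde} driven by $x$ has a unique $\beta$-H\"older solution $Y=Y(x,\theta)$, see \cite{Ly}. By Young's inequality there is a finite constant $c_x$ such that
\begin{equation}\label{eq:young}
|Y_v-Y_u-\phi_{uv}(Y_u)|\le c_x(v-u)^{2\beta}.
\end{equation}

\begin{notation}\label{not:norm}
Let $R\ge1$ and let $\psi$ be a function of $(z,x,\theta)$. Consider its derivatives of total order $0,\dots,k$ in the variables $(z,x,\theta_l)$, with at most one differentiation in $\theta_l$. They are understood in the Fr\'echet sense, required to be continuous, and measured in operator norm. We write $|\psi|_k$ for the largest of their suprema over $\R^m\times\{\|x\|<R\}\times\Theta$. Primes denote derivatives in $x$, and composition always acts on $z$ alone.

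Constants $C,c>0$ may depend on $k,t,\beta,H,a$ and the coefficients, but never on $R$ or on a partition. The letter $\Lambda$ stands for any bound of the form $\exp(CR^{1/\beta})$. Finally, $\omega_{uv}=R^{1/\beta}(v-u)$.
\end{notation}

Hypothesis~\ref{hyp} gives, for every $k$,
\begin{equation}\label{eq:phi}
|\phi_{uv}|_k\le C\omega_{uv}^\beta,\qquad \phi_{uv}=\phi_{us}+\phi_{sv}\quad(u\le s\le v).
\end{equation}
We need two consequences of the chain rule. For $\R^m$-valued functions $g$ and $\tilde g$,
\begin{align}
|\psi\circ(\id+g)|_k&\le(1+C|g|_k)^k\,|\psi|_k,\label{eq:comp}\\
|\psi\circ(\id+g)-\psi\circ(\id+\tilde g)|_k&\le C(1+|g|_k+|\tilde g|_k)^k\,|\psi|_{k+1}\,|g-\tilde g|_k.\label{eq:lip}
\end{align}
Indeed, a derivative of $\psi\circ(\id+g)$ is the same derivative of $\psi$, evaluated at $z+g$, plus finitely many products of a derivative of $\psi$ with between $1$ and $k$ derivatives of $g$. No factor is differentiated twice in $\theta_l$. This proves \eqref{eq:comp}. For \eqref{eq:lip}, write the difference as the integral of $\partial_z\psi$ along the segment from $z+\tilde g$ to $z+g$, and use \eqref{eq:comp} and the Leibniz rule.

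\subsection{Gaussian tools}

Let $\cH$ be the completion of the $\R^d$-valued step functions on $[0,t]$ for the norm $\|h\|_\cH^2=\E[(\int h\,dB)^2]$. We use the following classical facts.

\begin{enumerate}
\item[(G1)] Fernique's theorem: $\E[\exp(c\|B\|^2)]<\infty$ for some $c>0$. Since $1/\beta<2$, taking $R=1+\|B\|$ turns $\Lambda$ into a random variable with moments of all orders. Moreover, the support of the law of $B$ in $\cX$ is the closure of its Cameron--Martin space. This space consists of the paths $x$ for which $h\mapsto\int h\,dx$ is $\cH$-continuous on step functions. See \cite{Bo}.
\item[(G2)] For a step function $h$, we have $\|h\|_\cH^2=c\int_\R|\hat h(\xi)|^2|\xi|^{1-2H}d\xi$. See \cite{PT}.
\item[(G3)] The operator $D$ and its adjoint $\delta$ are closed, and $D$ obeys the chain rule. For $G\in\mathbb D^{1,2}$ and $h\in\cH$, we have $\delta(Gh)=G\int h\,dB-\langle DG,h\rangle_\cH$. See \cite[Chapter 1]{Nu}.
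\end{enumerate}

\begin{lemma}\label{lem:fourier}
For every step function $h$ and every interval $I\subset[0,t]$,
\begin{equation}\label{eq:fourier}
\Bigl|\int_Ih_s\,ds\Bigr|\le C|I|^{1-H}\|h\|_\cH .
\end{equation}
Furthermore, $B$ belongs to any nonempty open subset of $\cX$ with positive probability.
\end{lemma}

\begin{proof}
By Plancherel's identity, the Cauchy--Schwarz inequality and (G2), the square of the left side is at most $C\|h\|_\cH^2\int\sin^2(|I|\xi/2)\,|\xi|^{2H-3}d\xi$. The integral is finite and equals $C|I|^{2-2H}$.

For a smooth path $x$ we have $\int h\,dx=\langle\dot x_0,\int_0^th\rangle+\int_0^t\langle\ddot x_s,\int_s^th\rangle\,ds$. By \eqref{eq:fourier}, $x$ is a Cameron--Martin path. Smooth paths are dense in $\cX$, so the second claim follows from (G1).
\end{proof}

\section{Probabilistic expression for the score}\label{sec:rep}

We first estimate the derivatives of the Euler scheme. We then build the weights from these derivatives, and finally represent the density and the score.

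\subsection{Derivatives of the solution and of its Euler scheme}

Let $\pi$ be a partition of $[0,t]$, with mesh $|\pi|$. For $u\le v$ in $\pi$, let $\Psi^\pi_{uv}$ be the composition of the maps $\id+\phi_{ss'}$ over the successive steps $[s,s']$ of $\pi$ between $u$ and $v$. The Euler scheme is $Y^\pi_s=\Psi^\pi_{0s}(a)$. Define $g^\pi$ and $r^\pi$ by
\[
\Psi^\pi_{uv}=\id+g^\pi_{uv}=\id+\phi_{uv}+r^\pi_{uv}.
\]
We omit $\pi$ when only one partition is involved. The next lemma is the main estimate of the paper.

\begin{lemma}\label{lem:local}
For every $k$ there is $\kappa\in(0,1]$, independent of $R$ and $\pi$, such that for $u\le v$ in $\pi$,
\begin{equation}\label{eq:local}
|r_{uv}|_k\le C\omega_{uv}^{2\beta}\quad\text{and}\quad|g_{uv}|_k\le C\omega_{uv}^\beta\qquad\text{if }\omega_{uv}\le\kappa .
\end{equation}
For all $u\le v$ in $\pi$ and every function $\psi$,
\begin{equation}\label{eq:global}
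|\psi\circ\Psi_{uv}|_k\le\Lambda|\psi|_k,\qquad|g_{uv}|_k\le\Lambda,\qquad|r_{uv}|_k\le\Lambda(v-u)^{2\beta}.
\end{equation}
\end{lemma}

\begin{proof}
For $u\le s\le v$ in $\pi$, the identity $\Psi_{uv}=\Psi_{sv}\circ\Psi_{us}$ reads
\[
r_{uv}=r_{us}+r_{sv}\circ\Psi_{us}+(\phi_{sv}\circ\Psi_{us}-\phi_{sv}).
\]
Suppose that $\omega_{uv}\le\omega\le1$ and that $|r_{us}|_k$ and $|r_{sv}|_k$ are at most $\omega^\beta$. Then $|g_{us}|_k\le C\omega^\beta$ by \eqref{eq:phi}. Hence \eqref{eq:comp} and \eqref{eq:lip} give a constant $C_1$ such that
\begin{equation}\label{eq:split}
|r_{uv}|_k\le|r_{us}|_k+|r_{sv}|_k+C_1\omega^{2\beta}.
\end{equation}
Let $C_2=2C_1/(1-2^{1-2\beta})$, and choose $\kappa\le1$ with $C_2\kappa^\beta\le1$. We show by induction on the number of steps in $[u,v]$ that $|r_{uv}|_k\le C_2\omega^{2\beta}$ whenever $\omega:=\omega_{uv}\le\kappa$.

For zero or one step, $r_{uv}=0$. Otherwise, take a step $[s,s']$ containing the midpoint of $[u,v]$. By induction, $|r_{us}|_k$ and $|r_{s'v}|_k$ are at most $C_2(\omega/2)^{2\beta}\le\omega^\beta$. Since $r_{ss'}=0$, inequality \eqref{eq:split} for $(u,s,s')$ gives
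\[
|r_{us'}|_k\le C_2(\omega/2)^{2\beta}+C_1\omega^{2\beta}=\tfrac12C_2\omega^{2\beta}\le\omega^\beta .
\]
We may therefore apply \eqref{eq:split} to $(u,s',v)$, which yields $|r_{uv}|_k\le C_2\omega^{2\beta}$. Together with \eqref{eq:phi}, this proves \eqref{eq:local}.

For general $u\le v$, cut $[u,v]$ at those points of $\pi$ which are the nearest, from the left or from the right, to some multiple of $\kappa R^{-1/\beta}$. This produces at most $CR^{1/\beta}$ blocks. Each block $[s,s']$ is a single step or satisfies $\omega_{ss'}\le\kappa$. In both cases $|g_{ss'}|_k\le C\omega_{ss'}^\beta$. By \eqref{eq:comp}, composition with $\Psi_{ss'}$ multiplies $|\cdot|_k$ by at most $\exp(C(1+\omega_{ss'}))$. The product of these factors is at most $\Lambda$, which is the first bound in \eqref{eq:global}.

The second bound follows because $g_{uv}$ is the sum of $g_{ss'}\circ\Psi_{us}$ over the blocks. The third follows from \eqref{eq:local} if $\omega_{uv}\le\kappa$. Otherwise it follows from $|r_{uv}|_k\le\Lambda\le\Lambda(\omega_{uv}/\kappa)^{2\beta}$.
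\end{proof}

\begin{proposition}\label{prop:euler}
For every $k$, every partition $\pi$ and every $s\in\pi$,
\begin{equation}\label{eq:euler}
|Y^\pi_s|_k\le\Lambda,\qquad|Y^\pi_s-Y_s|_k\le\Lambda|\pi|^{2\beta-1}.
\end{equation}
In particular $Y_s$ is smooth in $x$. Its derivatives in $x$ and $\theta_l$ solve the linear Young equations obtained by differentiating \eqref{eq:sde} formally.
\end{proposition}

\begin{proof}
The first bound is contained in \eqref{eq:global}. Let $\tilde\pi$ refine $\pi$. Summing over the steps $[u,v]$ of $\pi$ in $[0,s]$, we have the telescoping identity
\[
\Psi^{\tilde\pi}_{0s}-\Psi^\pi_{0s}=\sum_{[u,v]}\bigl(\Psi^{\tilde\pi}_{vs}\circ\Psi^{\tilde\pi}_{uv}-\Psi^{\tilde\pi}_{vs}\circ\Psi^\pi_{uv}\bigr)\circ\Psi^\pi_{0u}.
\]
Here $\Psi^{\tilde\pi}_{uv}-\Psi^\pi_{uv}=r^{\tilde\pi}_{uv}$. Apply \eqref{eq:lip} to $\psi=g^{\tilde\pi}_{vs}$, and use \eqref{eq:global} at the orders $k$ and $k+1$. Each term then has norm at most $\Lambda(v-u)^{2\beta}$, so that
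\[
|Y^{\tilde\pi}_s-Y^\pi_s|_k\le\Lambda|\pi|^{2\beta-1}.
\]
Any two partitions have a common refinement. Thus $Y^\pi_s$ converges in every norm $|\cdot|_k$ as $|\pi|\to0$, at the required rate. The limit is $Y_s$, because \eqref{eq:young} and \eqref{eq:global} give, for $\|x\|<R$,
\[
|Y_s-Y^\pi_s|\le\sum_{[u,v]}\bigl|\Psi^\pi_{vs}(Y_v)-\Psi^\pi_{vs}(Y_u+\phi_{uv}(Y_u))\bigr|\le\Lambda c_x|\pi|^{2\beta-1}.
\]

Finally, for any $u<v$ in $\pi$ we have $Y^\pi_v-Y^\pi_u-\phi_{uv}(Y^\pi_u)=r^\pi_{uv}\circ\Psi^\pi_{0u}(a)$. Letting $|\pi|\to0$ gives $|Y_v-Y_u-\phi_{uv}(Y_u)|_k\le\Lambda(v-u)^{2\beta}$. Hence the derivatives of $Y$ are $\beta$-H\"older in time, and the Riemann sums $a+\sum\phi_{uv}(Y_u)$ converge to $Y_s$ in every norm $|\cdot|_k$. Their derivatives are the Riemann sums of the differentiated equations, which proves the last claim.
\end{proof}

\subsection{The weights}

From now on the index $\pi$ may also take the value $0$, with $|0|=0$, which refers to the exact solution. We write $F^\pi=Y^\pi_t$ and $F^0=Y_t$.

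\begin{notation}
Let $\cA$ be the set of families $G=(G^\pi)$ of real functions of $(x,\theta)$ with the following two properties. For $\pi\ne0$, the function $G^\pi$ depends on $x$ only through its increments along $\pi$. For every $k$,
\begin{equation}\label{eq:A}
|G^\pi|_k\le\Lambda,\qquad|G^\pi-G^0|_k\le\Lambda|\pi|^{2\beta-1}.
\end{equation}
Operations on families are performed separately for each $\pi$.
\end{notation}

The Leibniz rule shows that $\cA$ is an algebra. By Proposition~\ref{prop:euler} it contains the coordinates $F^j$ of $F$. Let $\tilde B$ be an independent copy of $B$, with expectation $\tilde\E$, and define
\begin{equation}\label{eq:GL}
\begin{aligned}
\Gamma(G_1,G_2)(x)&=\tilde\E\bigl[G_1'(x)[\tilde B]\;G_2'(x)[\tilde B]\bigr],\\
LG(x)&=G'(x)[x]-\tilde\E\bigl[G''(x)[\tilde B,\tilde B]\bigr].
\end{aligned}
\end{equation}
Since $\tilde\E\|\tilde B\|^2<\infty$, we may differentiate under the expectation, and we get
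\[
|\Gamma(G_1,G_2)|_k\le C|G_1|_{k+1}|G_2|_{k+1},\qquad|LG|_k\le CR\,|G|_{k+2}.
\]
As $\Gamma$ is bilinear and $L$ is linear, $\cA$ is stable under both. In particular the matrix $A=(\Gamma(F^j,F^{j'}))_{j,j'\le m}$ has its entries in $\cA$.

\begin{lemma}\label{lem:inverse}
For all $\pi$ and $\|x\|<R$ we have $A^\pi\ge cR^{-2H/\beta}\,\mathrm{Id}$. The entries of $\eta=A^{-1}$ belong to $\cA$.
\end{lemma}

\begin{proof}
Let $\pi\ne0$. Each increment of $x$ enters exactly one step of the scheme. Thus $(F^\pi)'(x)[h]=\int_0^tK_s\,dh_s$, where
\[
K_s=\partial_z\Psi_{vt}(Y^\pi_v)\,\sigma(Y^\pi_u;\theta)\qquad\text{for $s$ in the step $[u,v)$.}
\]
For a unit vector $\lambda$, it follows that $\lambda^*A^\pi\lambda=\|K^*\lambda\|_\cH^2$.

Take $\kappa$ from Lemma~\ref{lem:local} with $k=1$. Let $0<\rho\le\min(\kappa,t)$ and $\tau=\rho R^{-1/\beta}$. If $(t-\tau,t-\tau/2)$ contains no point of $\pi$, call this interval $I$. Otherwise let $I=(t-\tau/2,t)$. Consider the steps $[u,v)$ which meet $I$. They satisfy $v>t-\tau$, so $|\partial_z\Psi_{vt}-\mathrm{Id}|\le C\rho^\beta$ by \eqref{eq:local}. In the first case there is only one such step. In the second case they all satisfy $u>t-\tau$, so $|Y^\pi_u-Y^\pi_t|\le C\rho^\beta$. In both cases there is a point $z$ such that $|K_s-\sigma(z;\theta)|\le C\rho^\beta$ on $I$.

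Fix $\rho$ so small that $C\rho^\beta\le\sqrt\varepsilon/2$. Ellipticity and \eqref{eq:fourier} give
\[
\tfrac12\sqrt\varepsilon\,|I|\le\Bigl|\int_IK_s^*\lambda\,ds\Bigr|\le C|I|^{1-H}\|K^*\lambda\|_\cH .
\]
Since $|I|=\tau/2$, this is the claimed lower bound. It extends to $\pi=0$ by passing to the limit.

Repeated use of $\partial\eta=-\eta\,(\partial A)\,\eta$ now gives $|\eta^\pi|_k\le\Lambda$. The identity $\eta^\pi-\eta^0=\eta^\pi(A^0-A^\pi)\eta^0$ gives the second bound in \eqref{eq:A}.
\end{proof}

We can therefore define maps $U_1,\dots,U_m$ from $\cA$ to $\cA$ by
\begin{equation}\label{eq:U}
U_j(G)=\sum_{j'=1}^m\Bigl(G\,\eta^{jj'}LF^{j'}-\Gamma\bigl(G\,\eta^{jj'},F^{j'}\bigr)\Bigr).
\end{equation}
Elements of $\cA$ become random variables when evaluated at $x=B$. By (G1), the bounds \eqref{eq:A} then hold in every $L^p$.

\begin{proposition}\label{prop:weights}
For every $\pi$, including $\pi=0$, the Malliavin matrix of $F^\pi$ is $A^\pi$, and
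\[
H_{(j_1,\dots,j_\nu)}(F^\pi)=\bigl(U_{j_\nu}\circ\dots\circ U_{j_1}(1)\bigr)^\pi .
\]
In particular, the weights are elements of $\cA$.
\end{proposition}

\begin{proof}
It suffices to show that for $G_1,G_2\in\cA$ and every $\pi$,
\begin{equation}\label{eq:ident}
\langle DG_1,DG_2\rangle_\cH=\Gamma(G_1,G_2),\qquad\delta(G_1DG_2)=G_1LG_2-\Gamma(G_1,G_2).
\end{equation}
Let $\pi\ne0$. Denote by $\xi_\alpha=\int h_\alpha\,dB$ the increments of the coordinates of $B$ along $\pi$, and set $c_{\alpha\alpha'}=\E[\xi_\alpha\xi_{\alpha'}]$. An element $G^\pi$ is a smooth function of $\xi$ whose derivatives lie in every $L^p$. By truncation, it belongs to every $\mathbb D^{1,p}$, with $DG^\pi=\sum_\alpha\partial_\alpha G^\pi\,h_\alpha$. Definition \eqref{eq:GL} reads
\[
\Gamma(G_1,G_2)=\sum_{\alpha,\alpha'}c_{\alpha\alpha'}\,\partial_\alpha G_1\,\partial_{\alpha'}G_2,\qquad
LG=\sum_\alpha\xi_\alpha\,\partial_\alpha G-\sum_{\alpha,\alpha'}c_{\alpha\alpha'}\,\partial_\alpha\partial_{\alpha'}G .
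\]
So \eqref{eq:ident} follows from (G3).

The same computation on a common refinement of $\pi$ and $\tilde\pi$ gives
\[
\|DG^\pi-DG^{\tilde\pi}\|_\cH^2=\Gamma(G^\pi-G^{\tilde\pi},G^\pi-G^{\tilde\pi}).
\]
By \eqref{eq:A}, the family $DG^\pi$ is thus Cauchy in every $L^p(\Omega;\cH)$ as $|\pi|\to0$. The right sides of \eqref{eq:ident} also converge in every $L^p$. Since $D$ and $\delta$ are closed, \eqref{eq:ident} holds for $\pi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\emph{(ii)}]
By \eqref{eq:GL} and \eqref{eq:U}, a weight of order $\nu$ is computed from the derivatives of $F$ up to order $\nu+1$. For the exact solution, these solve the linear Young equations of Proposition~\ref{prop:euler}. For the Euler scheme, the procedure is as follows.
\begin{enumerate}
\item Run the Euler recursion, together with the recursions obtained by differentiating it up to $\nu+1$ times in the variables $\xi_\alpha$. These are the Euler schemes of the linear equations just mentioned.
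\item Form $A^{jj'}=\sum c_{\alpha\alpha'}\partial_\alpha F^j\partial_{\alpha'}F^{j'}$ and invert this $m\times m$ matrix. The derivatives of the inverse are given by $\partial\eta=-\eta\,(\partial A)\,\eta$.
\item Starting from $G=1$, apply $\nu$ times the formula
\[
U_j(G)=\sum_\alpha X_\alpha\,\xi_\alpha-\sum_{\alpha,\alpha'}c_{\alpha\alpha'}\,\partial_{\alpha'}X_\alpha,
\qquad X_\alpha=G\sum_{j'}\eta^{jj'}\partial_\alpha F^{j'},
\]
expanding all derivatives by the Leibniz rule.
\end{enumerate}
The last formula is a pathwise integral minus a trace, as in \cite{CT}. Differentiating the three steps in $\theta_l$ gives the derivative of the weight. For a fixed $\nu$, the number of operations is polynomial in the number of time steps. The convergence statement is \eqref{eq:A} for the weights, with $\beta=\gamma$ and $R=1+\|B\|$.
\end{proof}

\begin{example}
For $m=1$ the first weight is $H_{(1)}(F)=LF/A+\Gamma(A,F)/A^2$. If $\mu=0$ and $\sigma=1$, then $LF=B_t$ and $A=t^{2H}$. We recover the Gaussian weight $B_t/t^{2H}$.
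\end{example}

\subsection{Representation of the density and of the score}

In this subsection $F=F^0=Y_t$.

\begin{proposition}\label{prop:density}
The vector $F$ has a continuous density, and each coordinate $F^j$ has a bounded density. For all $y\in\R^m$ and $\theta\in\Theta$,
\[
f(t,y;\theta)=\E[\kw(F,y)],\qquad\nabla_lf(t,y;\theta)=\E[\kv(F,y)].
\]
\end{proposition}

\begin{proof}
Let $\varphi$ be smooth, with all derivatives of polynomial growth. The chain rule gives $\partial_j\varphi(F)=\sum_{j'}\eta^{jj'}\langle D\varphi(F),DF^{j'}\rangle_\cH$. Using the duality between $D$ and $\delta$ repeatedly, we get
\begin{equation}\label{eq:ibp}
\E[\partial_{j_1}\cdots\partial_{j_\nu}\varphi(F)]=\E[\varphi(F)H_{(j_1,\dots,j_\nu)}(F)].
\end{equation}
Write $(z-y)_+=\prod_j(z^j-y^j)_+$. Given $\chi\in C_c^\infty(\R^m)$, apply \eqref{eq:ibp} to $\varphi(z)=\int\1_{(z>y)}\chi(y)\,dy$ and to $\varphi(z)=\int(z-y)_+\chi(y)\,dy$. By Fubini's theorem, both
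\begin{equation}\label{eq:two}
\E\bigl[\1_{(F>y)}H_{(1,\dots,m)}(F)\bigr]\quad\text{and}\quad\E\bigl[(F-y)_+H_{(1,\dots,m,1,\dots,m)}(F)\bigr]
\end{equation}
are densities of $F$. In the same way $F^j$ has the density $\E[\1_{(F^j>y^j)}H_{(j)}(F)]$, which is bounded. In particular $\PP(F^j=y^j)=0$. Hence both functions in \eqref{eq:two} are continuous in $y$, and they agree everywhere.

By \eqref{eq:A}, the integrand of the second expectation is locally Lipschitz in $\theta_l$, with an integrable constant. At a given $\theta$, almost surely no $F^j$ equals $y^j$. The integrand is then differentiable at $\theta$, with derivative $\kv(F,y)$. Dominated convergence completes the proof.
\end{proof}

\begin{lemma}\label{lem:positive}
We have $f(t,y;\theta)>0$ for every $y\in\R^m$.
\end{lemma}

\begin{proof}
Let $z_s=a+s(y-a)/t$, and let $x^\circ$ be the smooth path defined by
\[
\dot x^\circ_s=\sigma^*(\sigma\sigma^*)^{-1}(z_s;\theta)\,\bigl(\dot z_s-\mu(z_s;\theta)\bigr),\qquad x^\circ_0=0.
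\]
Then $F(x^\circ)=y$. Put $S=F'(x^\circ)$. The Gaussian vector $SB$ has the covariance matrix $A(x^\circ)$, which is invertible by Lemma~\ref{lem:inverse}. Define $Q:\R^m\to\cX$ by $Qz=\E[\langle SB,A(x^\circ)^{-1}z\rangle B]$, so that $SQ=\mathrm{Id}$. Then
\[
B=x^\circ+b+Q\zeta,\qquad\text{where}\quad\zeta=S(B-x^\circ),\quad b=(\mathrm{Id}-QS)(B-x^\circ).
\]
The Gaussian variables $b$ and $\zeta$ are uncorrelated, hence independent. The density of $\zeta$ is continuous and positive. By Lemma~\ref{lem:fourier}, $\PP(\|b\|<\rho')>0$ for every $\rho'>0$.

Set $\Phi_b(z)=F(x^\circ+b+Qz)$. Since $F$ is $C^1$, there are $\rho,\rho'>0$ such that, whenever $\|b\|<\rho'$,
\[
|\partial\Phi_b-\mathrm{Id}|\le\tfrac12\ \text{ on }\{|z|\le\rho\},\qquad|\Phi_b(0)-y|\le\rho/4 .
\]
For $|\tilde y-y|\le\rho/4$, the map $z\mapsto z-\Phi_b(z)+\tilde y$ is then a contraction of $\{|z|\le\rho\}$. So $\Phi_b$ maps this ball onto a set containing $\{|\tilde y-y|\le\rho/4\}$, and it is $3/2$-Lipschitz there. A Borel subset $O$ of the latter ball therefore has a preimage in $\{|z|\le\rho\}$ of measure at least $(2/3)^m|O|$. Conditioning on $b$, we find
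\[
\PP(F\in O)\ge c\,\PP(\|b\|<\rho')\,|O|,
\]
with $c>0$ independent of $O$. As $f$ is continuous, $f(t,y;\theta)>0$.
\end{proof}

Part (i) of Theorem~\ref{thm:main} now follows from Proposition~\ref{prop:density} and Lemma~\ref{lem:positive}, applied with $(t,y)=(t_i,y_i)$.

\section{Discretization of the score}\label{sec:disc}

It remains to estimate the bias, the sampling error and the effect of taking a quotient. Constants may now depend on $\gamma$, $p$, $\theta$ and the observations.

\subsection{Convergence of the Euler kernels}

Fix $t$ and $y$, and write $\kw^\pi=\kw(F^\pi,y)$ and $\kv^\pi=\kv(F^\pi,y)$.

\begin{theorem}\label{thm:bias}
The kernels $\kw^\pi$ and $\kv^\pi$ are bounded in every $L^p$, uniformly in $\pi$. For every $\gamma\in(1/2,H)$,
\[
\E|\kw^\pi-\kw^0|+\E|\kv^\pi-\kv^0|\le C|\pi|^{2\gamma-1}.
\]
\end{theorem}

\begin{proof}
Choose $\beta\in(\gamma,H)$ and put $\epsilon=|\pi|^{2\beta-1}$. Each kernel has the form $\1_{(F^\pi>y)}G^\pi$, where $G$ is an element of $\cA$ or the derivative in $\theta_l$ of such an element. By \eqref{eq:A} and (G1), the variable
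\[
Z=1+|G^0|+\epsilon^{-1}\bigl(|G^\pi-G^0|+|F^\pi-F^0|\bigr)
\]
is bounded in every $L^p$, uniformly in $\pi$. This proves the first claim.

The indicators for $\pi$ and for $0$ can differ only if $|Y^j_t-y^j|\le\epsilon Z$ for some $j$. Therefore
\[
\bigl|\1_{(F^\pi>y)}G^\pi-\1_{(F^0>y)}G^0\bigr|\le\epsilon Z+Z\sum_{j=1}^m\1_{(|Y^j_t-y^j|\le\epsilon Z)} .
\]
Let $\vartheta>0$ and distinguish the cases $Z\le\epsilon^{-\vartheta}$ and $Z>\epsilon^{-\vartheta}$. Since $Y^j_t$ has a bounded density, the expectation of the right side is at most
\[
C\epsilon+C\epsilon^{-\vartheta}\epsilon^{1-\vartheta}+m\,\epsilon\,\E[Z^{1+1/\vartheta}]\le C\epsilon^{1-2\vartheta}.
\]
We conclude by choosing $\vartheta$ with $(1-2\vartheta)(2\beta-1)=2\gamma-1$.
\end{proof}

\begin{remark}\label{rmk:robust}
Only the moments of $Z$ were used. Theorem~\ref{thm:bias}, and all that follows, therefore holds for any other discretization of $F$ and $G$ whose error is $O(|\pi|^{2\beta-1})$ in every $L^p$.
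\end{remark}

\subsection{Efficiency of the Monte Carlo step}

For the $i$th observation, take $(t,y)=(t_i,y_i)$. Let $\pi$ consist of $t_i$ and the multiples of $T/M$ in $[0,t_i)$, so that $|\pi|\le T/M$. Then $\hat W_i$ and $\hat V_i$ are averages of $N$ independent copies of $\kw^\pi$ and $\kv^\pi$. The same copies of $B$ may be used for all these averages. Recall that $\Delta=M^{1-2\gamma}+N^{-1/2}$.

\begin{proposition}\label{prop:mc}
For every $p\ge1$,
\begin{equation}\label{eq:mc}
\|\hat W_i-W_i\|_{L^p}+\|\hat V_i-V_i\|_{L^p}\le C\Delta .
\end{equation}
Conversely, $\|\hat W_i-W_i\|_{L^2}\ge cN^{-1/2}$ for all $N$ and all large enough $M$. The same lower bound holds for $\hat V_i$, unless $\kv^0=0$ almost surely.
\end{proposition}

\begin{proof}
We may assume $p\ge2$. By the Marcinkiewicz--Zygmund inequality, an average of $N$ independent copies of a variable $X$ lies within $C\|X\|_{L^p}N^{-1/2}$ of $\E[X]$ in $L^p$. Together with Theorem~\ref{thm:bias}, this gives \eqref{eq:mc}.

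For the converse, note that $\E[(\hat W_i-W_i)^2]\ge\operatorname{Var}(\kw^\pi)/N$. The kernels converge in $L^1$ and are bounded in $L^3$, so $\operatorname{Var}(\kw^\pi)\to\operatorname{Var}(\kw^0)$. By Lemma~\ref{lem:positive}, the variable $\kw^0$ vanishes with positive probability and has mean $W_i>0$. Its variance is thus positive. Likewise $\kv^0$ vanishes with positive probability, so its variance is positive unless $\kv^0=0$ almost surely.
\end{proof}

Consequently, $\hat W_i$ converges in mean square at rate $M^{1-2\gamma}$ if and only if $N\ge cM^{4\gamma-2}$ for some $c>0$. The choice $N\asymp M^{4\gamma-2}$ is also the best allocation of a fixed budget for the bound \eqref{eq:mc}. Indeed, suppose one simulation costs $M^\varrho$ operations for some $\varrho>0$, and fix $NM^\varrho$. One term of $\Delta$ then decreases with $M$ and the other increases, so the order of $\Delta$ is smallest when they are comparable.

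\begin{remark}\label{rmk:rule}
Consider the rule of \cite{CT} recalled in Remark~\ref{rmk:amend}. If its exponent $Tm(d+1)/(2\gamma-1)-3$ is at least $4\gamma-2$, then $\Delta\asymp M^{1-2\gamma}$ and our bounds give the rate announced there. Otherwise that rate fails for $\hat W_i$. For instance, $T=m=d=1$ and $\gamma=4/5<H$ lead to $N\asymp M^{1/3}$. The error is then at least $cM^{-1/6}$, whereas $M^{1-2\gamma}=M^{-3/5}$.
\end{remark}

\subsection{The discretized score}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\emph{(iii)}]
In view of the previous subsection, only the quotients remain to be treated. Omit the index $i$ and set $\tilde W=\max(\hat W,\Delta)$. Since $W>0$,
\[
|\tilde W-W|\le|\hat W-W|+\Delta,\qquad\frac W{\tilde W}\le1+\frac{|\hat W-W|}\Delta .
\]
By \eqref{eq:mc}, we get $\|\tilde W-W\|_{L^{2p}}\le C\Delta$ and $\|1/\tilde W\|_{L^{2p}}\le C$. Now
\[
\frac{\hat V}{\tilde W}-\frac VW=\frac1{\tilde W}\Bigl((\hat V-V)+\frac VW\,(W-\tilde W)\Bigr).
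\]
H\"older's inequality and a sum over $i$ give \eqref{eq:score}.

Finally, if $\Delta\le W/2$, Markov's inequality and \eqref{eq:mc} give
\[
\PP(\tilde W\ne\hat W)\le\PP(|\hat W-W|>W/2)\le C\Delta^p .
\]
If $\Delta>W/2$, the bound $\PP(\tilde W\ne\hat W)\le(2\Delta/W)^p$ is trivial. A union bound over $i$ finishes the proof.
\end{proof}

\end{document}
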